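\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\dfh}{\widehat{\mathrm{df}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\dv}{div}

\title{\Large\textbf{Degrees of Freedom of Regularized Matrix Regression\\ from Singular Values Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on matrix covariates is commonly regularized through the singular values of the coefficient matrix, and information criteria for choosing the penalty require the degrees of freedom of the fit. For the nuclear norm, Zhou and Li found an unbiased estimate that depends only on singular values. Their theorem requires an orthonormal design, and hence at least as many observations as coefficients. In this article we extend it to every right-rotationally invariant design, Gaussian designs of any size included, and to every convex penalty with a unique minimizer. The new estimate has a closed form, and for spectral penalties it still involves no singular vectors. Its bias is at most $2(\kappa-1)/(\kappa+1)$, where $\kappa\in[1,\infty]$ is the condition number of the design. The bias therefore vanishes in the orthonormal case, where the earlier formula is recovered, and never exceeds two. The distance between the estimate and Stein's exact divergence has an exponential tail with absolute constants. Neither bound restricts the dimensions, the signal, the noise level, the tuning parameter or the spectrum of the design.
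\end{abstract}

\section{Introduction}

An image or a multichannel recording gives each subject of a study a $p_1\times p_2$ matrix of covariates. A linear model for such data has $p=p_1p_2$ coefficients, often far more than the number $n$ of subjects. \citet{ZL} proposed to fit it with a penalty on the singular values of the coefficient matrix, and to choose the level of the penalty by AIC or BIC. Both criteria call for the effective degrees of freedom at every point of the regularization path.

Theorem~3 of \citet{ZL} supplies this quantity for the penalty $\lambda\|B\|_*$. Let $\Xi$ be the $n\times p$ matrix whose rows are the vectorized covariates, and suppose that $\Xi\tp\Xi=I_p$. Let $a_1>\dots>a_q>0$, $q=\min(p_1,p_2)$, be the singular values of the least squares estimate, and put $a_j=0$ for $j>q$. Then, under normal errors,
\begin{equation}\label{eq:ZL}
\sum_{i:\,a_i>\lambda}\Big\{1+\sum_{j\le p_1,\,j\ne i}\frac{a_i(a_i-\lambda)}{a_i^2-a_j^2}+\sum_{j\le p_2,\,j\ne i}\frac{a_i(a_i-\lambda)}{a_i^2-a_j^2}\Big\}
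\end{equation}
is unbiased for the degrees of freedom. The formula needs no singular vectors and no matrix inversion. Its assumption, however, excludes every problem with $n<p$. A ridge variant is suggested in the same paper for that case, but it too is justified only under orthonormality.

For an illustration, take the simulation setting of \citet{ZL}, with $n=500$ and $64\times64$ covariates having independent standard normal entries. Here $\Xi\tp\Xi$ has 3596 zero eigenvalues, and \eqref{eq:ZL} is not defined. One can differentiate the fit implicitly. At a solution of rank 10, this means expressing the design in a basis of an 1180-dimensional tangent space and inverting a dense matrix, anew for each $\lambda$. We show that the 500 singular values of the design and the 64 singular values of one data matrix are enough to estimate the degrees of freedom with a bias of at most two.

Our contributions are as follows. First, we give a closed-form estimate for all right-rotationally invariant designs and all convex penalties with a unique minimizer. It contains \eqref{eq:ZL}, the lasso count of \citet{ZHT} and the trace formula of ridge regression as special cases. Second, we bound its bias by $2(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $\Xi$. The theorem of Zhou and Li is the case $\kappa=1$. Third, we show that the estimate is close to the exact divergence on each data set, and not only on average: the difference has an exponential moment bounded by an absolute constant. The degrees of freedom themselves can be as large as $\min(n,p)$. Over our class of penalties, an error of constant order is the best possible, and some assumption on the orientation of the design is necessary.

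Three lines of earlier work are related to ours. The first gives closed forms when the estimate is a spectral function of the data matrix or of a least squares fit \citep{CST,MCWZ,Han,MW}. That structure is lost for a general trace regression. The second treats general designs by differentiating the optimality conditions \citep{VDFPD} or the iterations of a solver \citep{DVPFD,NCB}. These methods need no invariance, but they work with the full design and the singular vectors of the fit. \citet{VDFPD} also point out that their conditions for unbiasedness are not guaranteed for the nuclear norm. The third studies rotationally invariant designs in the limit $n/p\to\delta\in(0,\infty)$ \citep{GAK,LS,LLS}. Closest in spirit is \citet{LS}, who replace the degrees of freedom correction in debiasing by the root of an equation in the eigenvalues of the design and the second derivatives of the penalty. Their theory concerns penalties that are separable over coordinates and designs with a bounded, convergent spectrum. Limit theorems of this type determine a quantity such as the degrees of freedom only up to $o(p)$. We know of no earlier finite-sample formula of this kind with bounded error.

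The rest of the article has the following plan. Section~\ref{sec:reg} sets up the model and describes the joint law of the solution and the design. Section~\ref{sec:df} presents the estimate and the main theorem, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses limitations. Proofs, with the sources of the techniques they use, are collected in the Appendix.

\section{Spectral Regularization}\label{sec:reg}

We identify a $p_1\times p_2$ matrix $B$ with $\beta=\vect B\in\R^p$. The model is $y_i=\langle x_i,B^*\rangle+\epsilon_i$, that is,
\begin{equation}\label{eq:model}
y=\Xi\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad \sigma>0,
\end{equation}
with an arbitrary fixed $\beta^*$. We assume that the design is right-rotationally invariant:
\begin{equation}\label{eq:design}
\Xi=\Xi_0O,
\end{equation}
where $\Xi_0\ne0$ is any fixed $n\times p$ matrix and $O$ is Haar distributed on the orthogonal group of $\R^p$, independently of $\epsilon$. A random $\Xi_0$ independent of $(O,\epsilon)$ is handled by conditioning. Thus \eqref{eq:design} covers independent standard normal entries, independent spherical rows with any tails, and any fixed linear mixing of such rows. Write
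\[
S=\Xi\tp\Xi,\qquad S_0=\Xi_0\tp\Xi_0,
\]
and let $s_1\ge\dots\ge s_p\ge0$ be their common eigenvalues. The condition number of $\Xi$ is $\kappa=(s_1/s_p)^{1/2}$. If $s_p=0$, then $\kappa=\infty$ and $(\kappa-1)/(\kappa+1)$ is read as one.

The estimate and the fitted values are
\begin{equation}\label{eq:fit}
\hat\beta\in\mathop{\rm argmin}_\beta\ \tfrac12\|y-\Xi\beta\|^2+J(\beta),\qquad \hat y=\Xi\hat\beta .
\end{equation}
Throughout, $J:\R^p\to\R$ is convex and has a unique minimizer. It then has bounded level sets, so \eqref{eq:fit} has a solution. Our main interest is in spectral penalties $J(B)=f\{\sigma_1(B),\dots,\sigma_q(B)\}$, where the $\sigma_i(B)$ are the singular values and $f$ is convex and invariant under permutations and sign changes. The nuclear norm, the spectral elastic net and the convex power penalties are of this form.

Let $\prox(u)$ be the minimizer of $\frac12\|u-\beta\|^2+J(\beta)$. This map is the 1-Lipschitz gradient of a convex function. Hence, outside a Lebesgue null set, it has a symmetric Jacobian $D(u)$ with eigenvalues in $[0,1]$. The optimality condition for \eqref{eq:fit} says that $\hat\beta=\prox(\hat u)$, where
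\begin{equation}\label{eq:A}
\hat u=\vect\hat A,\qquad \hat A=\hat B+\sum_{i=1}^n(y_i-\hat y_i)x_i .
\end{equation}
The matrix $\hat A$ equals the least squares estimate when $S=I$, and it will take the place of that estimate in general. The following description of the eigenvalues of $D$ is known; see \citet{DVPFD} and \citet{CST}.

\begin{lemma}\label{lem:eig}
Let $J$ be a spectral penalty. Let $A$ be a point of differentiability of $\prox$ with singular values $a_1>\dots>a_q>0$, and let $b=b(a)$ minimize $\frac12\|a-b\|^2+f(b)$. The eigenvalues of $D(\vect A)$ are the $q$ eigenvalues of $\partial b/\partial a$, the numbers
\begin{equation}\label{eq:pairs}
\frac{b_i-b_j}{a_i-a_j}\quad\text{and}\quad\frac{b_i+b_j}{a_i+a_j}\qquad(1\le i<j\le q),
\end{equation}
and the numbers $b_i/a_i$, each repeated $|p_1-p_2|$ times.
\end{lemma}

The difficulty in going beyond $S=I$ is that the eigenvectors of $D(\hat u)$ are selected by the data, so they are not independent of those of $S$. The next result identifies the dependence. Define
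\[
\Delta(S,D)=\det(I-D+SD),\qquad T(S,D)=\tr\{SD(I-D+SD)^{-1}\},
\]
the latter when $\Delta\ne0$. If $0\prec D\prec I$ and $H=D^{-1}-I$, then
\begin{equation}\label{eq:H}
\Delta(S,D)=\det(D)\det(H+S),\qquad T(S,D)=\tr\{S(H+S)^{-1}\}.
\end{equation}
By continuity, $\Delta\ge0$ and $0\le T\le p$ whenever $S\succeq0$ and $0\preceq D\preceq I$.

\begin{proposition}\label{prop:law}
Assume \eqref{eq:model} and \eqref{eq:design}.
\begin{enumerate}
\item[(a)] Almost surely, \eqref{eq:fit} has a unique solution, $D(\hat u)$ exists, $\Delta(S,D(\hat u))>0$, and $\tr(\partial\hat y/\partial y)=T(S,D(\hat u))$. The vector $\hat u$ has a Lebesgue density.
\item[(b)] Put $g(u)=u-\prox(u)$ and $h(u)=\prox(u)-\beta^*$. There are finite measures $\mu_u$ on the orthogonal group such that, for all measurable $\Psi\ge0$,
\begin{equation}\label{eq:law}
\E\,\Psi(\hat u,O)=\iint\Psi(u,O)\,\Delta(O\tp S_0O,D(u))\,\mu_u(dO)\,du .
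\end{equation}
Each $\mu_u$ is invariant under $O\mapsto OU$ for every orthogonal $U$ that fixes $g(u)$ and $h(u)$.
\end{enumerate}
\end{proposition}

Conditioning on the solution therefore singles out just two directions, and it reweights the rotations of the remaining ones by a determinant.

\section{Degrees of Freedom}\label{sec:df}

Monotonicity of $\partial J$ shows that $y\mapsto\hat y$ is single valued and 1-Lipschitz. The identity of \citet{Stein} applies, and the degrees of freedom in the sense of \citet{Efron} are
\[
\df(\Xi)=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{cov}(\hat y_i,y_i\mid\Xi)=\E(T\mid\Xi),\qquad T=\tr\frac{\partial\hat y}{\partial y}.
\]
Let $d_1,\dots,d_p$ be the eigenvalues of $D(\hat u)$. Define $e_k$ and $\pi_k$ by
\begin{equation}\label{eq:gen}
\prod_{j=1}^p(1+s_jt)=\sum_{k=0}^pe_kt^k,\qquad
\prod_{j=1}^p(1-d_j+d_jt)=\sum_{k=0}^p\pi_kt^k .
\end{equation}
Our estimate is
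\begin{equation}\label{eq:dfhat}
\dfh=\frac{\sum_{k=0}^pk\,w_k}{\sum_{k=0}^pw_k},\qquad w_k=\frac{e_k\,\pi_k}{\binom pk}.
\end{equation}
Up to normalization, $\sum_kw_kt^k$ is the finite free multiplicative convolution of the two polynomials in \eqref{eq:gen}, in the terminology of \citet{MSSfree}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:design}, and let $J$ be convex with a unique minimizer. Then $\sum_kw_k>0$ almost surely, and the following statements hold for all $n$, $p_1$, $p_2$, $\Xi_0$, $B^*$ and $\sigma$.
\begin{enumerate}
\item[(a)] The bias satisfies
\[
\big|\E\,\dfh-\E\,\df(\Xi)\big|\le2\,\frac{\kappa-1}{\kappa+1}\le2 .
\]
The same bound holds almost surely for $|\dfh-\E(T\mid\hat A)|$.
\item[(b)] There is an absolute constant $C_0$ such that, almost surely,
\[
\E\big\{\exp\big(|\dfh-T|/160\big)\,\big|\,\hat A\big\}\le C_0 .
\]
\end{enumerate}
\end{theorem}

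The reason for the closed form is the identity $\Delta(S,D)\,T(S,D)=\partial_t\Delta(tS,D)|_{t=1}$. The weight in \eqref{eq:law} cancels the denominator of the divergence, and what remains is a polynomial whose average over rotations can be computed. Each of the two exceptional directions then contributes at most $(\kappa-1)/(\kappa+1)$ to the bias.

Since $\hat A$ has a density, its singular values are almost surely distinct and positive, and Lemma~\ref{lem:eig} applies. For the nuclear norm we obtain the following.

\begin{corollary}\label{cor:nuc}
Let $J=\lambda\|\cdot\|_*$ with $\lambda>0$. Let $a_1,\dots,a_q$ be the singular values of $\hat A$, and put $b_i=(a_i-\lambda)_+$. Theorem~\ref{thm:main} holds with $d_1,\dots,d_p$ consisting of the indicators $1_{\{a_i>\lambda\}}$, the ratios \eqref{eq:pairs}, and $|p_1-p_2|$ copies of each $b_i/a_i$. With $r=\rank\hat B$, almost surely
\[
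r(r+1)/2\le\dfh\le\min\{\rank\Xi,\ r(p_1+p_2-r)\}.
\]
\end{corollary}

The estimate is cheap along a path. The numbers $e_k$ are computed once, and they vanish for $k>\min(n,p)$. For each $\lambda$ one finds the singular values of $\hat A$ and multiplies out the second product in \eqref{eq:gen} up to that degree. Only $r(p_1+p_2-r)$ factors differ from one, so the multiplication takes $O\{\min(n,p)\,r(p_1+p_2)\}$ operations. This is at most of the order of one gradient evaluation with a dense design.

Part (b) of the theorem also gives statements about the realized design and about model selection.

\begin{corollary}\label{cor:tune}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$ over the design, $|\E(\dfh\mid\Xi)-\df(\Xi)|\le160\log(C_0/\alpha)$.
\item[(b)] Fix $L$ positive values of $\lambda$ for the penalty $\lambda J$, and a constant $\gamma>0$. Let $\hat\lambda$ minimize $\|y-\hat y(\lambda)\|^2/\sigma^2+\gamma\,\dfh(\lambda)$ over these values. With probability at least $1-\alpha$, the criterion built from the exact divergence $T(\lambda)$ exceeds its minimum at $\hat\lambda$ by at most $320\gamma\log(C_0L/\alpha)$.
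\end{enumerate}
\end{corollary}

The choices $\gamma=2$ and $\gamma=\log n$ correspond to AIC and BIC.

\section{Examples}\label{sec:ex}

The first two examples connect \eqref{eq:dfhat} with familiar formulas. The other two use quadratic penalties, which are not spectral, to show what cannot be improved in the generality of Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Example 1: Orthonormal Designs.} If $S=I$, then $e_k=\binom pk$ and $w_k=\pi_k$, so that $\dfh=\sum_jd_j$. The two ratios in \eqref{eq:pairs} add up to $2(a_ib_i-a_jb_j)/(a_i^2-a_j^2)$. For the nuclear norm, $\sum_jd_j$ is therefore exactly \eqref{eq:ZL}. The bias bound is zero, and the law of $\hat A$ given $\Xi$ does not depend on $\Xi$. This recovers Theorem~3 of \citet{ZL}. If instead $n<p$ and the rows of $\Xi$ are orthonormal, the weights become $w_k=\pi_k\binom nk/\binom pk$.

\medskip\noindent
\textbf{Example 2: Lasso and Ridge.} For $J=\lambda\|\beta\|_1$, every $d_j$ is zero or one, and only one weight is nonzero. Then $\dfh$ is the number of nonzero coefficients, as in \citet{ZHT}. For $J=\lambda\|\beta\|^2/2$, all $d_j$ equal $1/(1+\lambda)$. Then $w_k\propto e_k\lambda^{-k}$ and $\dfh=\sum_js_j/(s_j+\lambda)$. In both cases $\dfh=T$.

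\medskip\noindent
\textbf{Example 3: A Constant Error Is Unavoidable.} Let $n=1$ and $s_1=p$. Choose the quadratic penalty for which $D=\diag(1/2,p^{-2},\dots,p^{-2})$. Then $T=z/(1+z)$ with $z=\sum_j\Xi_{1j}^2d_j/(1-d_j)$, whereas $\dfh=\E z/(1+\E z)$. As $p\to\infty$, $z$ converges in law to $\chi_1^2$ and $\E z\to1$. By strict concavity, the bias has a positive limit. Moreover, the $s_j$ and $d_j$ are not random, so no function of them approximates $T$ with vanishing error.

\medskip\noindent
\textbf{Example 4: Orientation Matters.} Let $p=2n$, and choose the quadratic penalty for which $D=\diag(\frac34I_n,\frac14I_n)$. The fixed designs $(I_n,0)$ and $(0,I_n)$ give the same $s_j$ and $d_j$. Their degrees of freedom are $3n/4$ and $n/4$. No function of the two spectra can thus have bounded error for every fixed design.

\section{Discussion}\label{sec:disc}

We have shown that the degrees of freedom of a spectrally regularized regression can be read from singular values, up to a bounded error, however ill-conditioned or underdetermined the problem may be. Orthonormality is replaced by the requirement that the design have no preferred orientation. Unpenalized vector covariates with a fixed design matrix $Z$ are easily included. Projecting $y$ and $\Xi$ onto the orthogonal complement of the columns of $Z$ preserves the form of \eqref{eq:model} and \eqref{eq:design}, and one adds $\rank Z$ to the estimate for the projected problem.

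Some limitations remain. For $\kappa>1$ the estimate is in general not exactly unbiased. The constants in Theorem~\ref{thm:main}(b) have not been optimized, and they describe the order of the error rather than its size in small samples. Our proof needs a convex penalty and a continuous response, so it does not cover SCAD or logistic regression. It would also be useful to know whether a bounded error persists for structured designs, such as the entry sampling of matrix completion.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:eig}}

The proximal map commutes with left and right multiplication by orthogonal matrices, and on diagonal matrices it acts as $a\mapsto b(a)$. We may therefore take $A$ diagonal. The diagonal directions give the eigenvalues of $\partial b/\partial a$. Let $E_{ij}$ denote the matrix units. Rotate rows $i,j$ and columns $i,j$ through equal or opposite angles. This moves $A$ in the directions $(a_i\mp a_j)(E_{ij}\pm E_{ji})$, and it moves $\prox(A)$ in the directions $(b_i\mp b_j)(E_{ij}\pm E_{ji})$. We obtain \eqref{eq:pairs}. Rotating row or column $i$ with one of the $|p_1-p_2|$ zero rows or columns gives $b_i/a_i$. These directions span $\R^p$. \qed

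\subsection*{Proof of Proposition~\ref{prop:law}}

We change variables in the optimality conditions. For fixed designs this is the estimator augmentation of \citet{QZ}; see also \citet{THPMBT}. With a random design it is a formula of Kac--Rice type \citep{AW}, a tool applied to empirical risk minimization by \citet{AMS}. Since $\prox$ is only Lipschitz, we derive it from the area formula \citep[Section~3.3]{EG}: if $\Phi$ is a locally Lipschitz map from an open subset of $\R^p$ to $\R^p$ and $F\ge0$ is measurable, then $\int F|\det\Phi'|\,du=\int\sum_{u\in\Phi^{-1}(z)}F(u)\,dz$.

The affine map $\beta\mapsto u=\beta+\Xi\tp(y-\Xi\beta)$ takes the minimizers in \eqref{eq:fit} bijectively onto the solutions of
\begin{equation}\label{eq:kkt}
g(u)+S\prox(u)=\Xi\tp y .
\end{equation}
These solutions thus form a nonempty convex set. Let $\cL$ be the range of $S_0$. The vector $\xi=\Xi_0\tp\epsilon$ has a bounded density $\varphi$ on $\cL$, and \eqref{eq:kkt} is equivalent to
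\begin{equation}\label{eq:kkt2}
Og(u)+S_0Oh(u)=\xi .
\end{equation}
If a solution has $g(u)=0$, then $\prox(u)$ is the minimizer $\beta_0$ of $J$, and $\xi=S_0O(\beta_0-\beta^*)$. This event has probability zero.

Let $c=p-\dim\cL$, and let the rows of the $c\times p$ matrix $N$ be an orthonormal basis of $\cL^\perp$. Every solution satisfies $NOg(u)=0$. For $g\ne0$, the map $O\mapsto NOg$ is a submersion at each of its zeros, because a nonzero vector of $\cL$ can be rotated towards any direction of $\cL^\perp$. Consequently the measures
\[
1_{\{\|NOg\|\le\delta\}}\,dO\,\big/\,\mathrm{vol}\{v\in\R^c:\|v\|\le\delta\}
\]
converge weakly, as $\delta\to0$, to a finite measure $\tau_g$ on $\{O:NOg=0\}$. Its mass is proportional to $\|g\|^{-c}$, and it is invariant under $O\mapsto OU$ when $Ug=g$. If $c=0$, then $\tau_g$ is Haar measure and the variable $v$ below is absent. Set
\[
\mu_u(dO)=\varphi\{Og(u)+S_0Oh(u)\}\,\tau_{g(u)}(dO),
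\]
with $\mu_u=0$ if $g(u)=0$. This measure has the invariance claimed in (b).

Consider a pair $(g_0,O_0)$ with $g_0\ne0$ and $NO_0g_0=0$. Near it, the implicit function theorem gives coordinates $O=O(v,w)$, $v\in\R^c$, in which $\partial_v(NOg)$ is invertible and $NOg=0$ is equivalent to $v=v(g,w)$ for a smooth function $v(\cdot,\cdot)$. If $\ell(v,w)$ is the Haar density in these coordinates, then $\tau_g$ is locally
\[
\ell\,|\det\partial_v(NOg)|^{-1}\,dw .
\]
For fixed $w$, map $u$ to $(v,\xi)\in\R^c\times\cL$, where $v=v(g(u),w)$ and $\xi$ is given by \eqref{eq:kkt2}. This map is locally Lipschitz. Where $D=D(u)$ exists, differentiation of \eqref{eq:kkt2} gives
\[
O(I-D+SD)\,du=d\xi-\partial_v(Og+S_0Oh)\,dv .
\]
The right side is a block triangular map from $\R^c\times\cL$ to $\cL^\perp\oplus\cL$. Since $NS_0=0$, its absolute determinant is $|\det\partial_v(NOg)|$. The absolute Jacobian of $u\mapsto(v,\xi)$ is therefore $\Delta(S,D)/|\det\partial_v(NOg)|$. Apply the area formula to $\Psi\varphi\ell$, integrate over $w$, and sum over a partition of unity in $(g,O)$. The result is
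\begin{equation}\label{eq:count}
\E\sum_{u\text{ solves \eqref{eq:kkt}}}\Psi(u,O)=\iint\Psi(u,O)\,\Delta(O\tp S_0O,D(u))\,\mu_u(dO)\,du .
\end{equation}

The right side is finite when $\Psi$ is the indicator of $\{\|u\|\le j,\ \|g(u)\|\ge1/j\}$. The solution set is thus almost surely countable, and being convex it is a single point. This proves \eqref{eq:law}. It follows from \eqref{eq:law} that $\hat u$ has a density, that $D(\hat u)$ exists almost surely, and that $\Delta(S,D(\hat u))>0$ almost surely.

Fix data with these properties, and let $y'\to y$. Minimizers for $y'$ stay bounded, and by uniqueness they converge to $\hat\beta$. The associated vectors $u'$ converge to $\hat u$, and \eqref{eq:kkt} gives
\[
(I-D+SD)(u'-\hat u)+o(\|u'-\hat u\|)=\Xi\tp(y'-y).
\]
Hence $\partial\hat y/\partial y=\Xi D(I-D+SD)^{-1}\Xi\tp$, and its trace is $T(S,D)$. \qed

\subsection*{Mean of the divergence under the determinant weight}

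In this and the next subsection, $S$ and $H$ are arbitrary positive definite $p\times p$ matrices, and $\kappa^2$ is the ratio of the extreme eigenvalues of $S$. For a subspace $\cF$, let $\cG$ be the group of orthogonal matrices that fix $\cF$ pointwise, with Haar probability $dU$. Put
\[
Q_S(t)=\int_{\cG}\det(H+tU\tp SU)\,dU,\qquad
\nu(dU)=\frac{\det(H+U\tp SU)}{Q_S(1)}\,dU,
\]
and $T(U)=\tr\{U\tp SU(H+U\tp SU)^{-1}\}$. Differentiating under the integral shows that
\[
M_{\cF}(S,H):=\E_\nu T=Q_S'(1)/Q_S(1).
\]
We write $M(S)$ when $\cF$ and $H$ are fixed. A reflection is a matrix $I-2zz\tp$ with $\|z\|=1$.

\begin{lemma}\label{lem:inter}
For every subspace $\cF$ the following statements hold.
\begin{enumerate}
\item[(a)] There are $\theta_i\in(0,1)$ with $Q_S(t)/Q_S(1)=\prod_{i=1}^p(1-\theta_i+\theta_it)$. Thus $M(S)=\sum_i\theta_i$, and we put $V(S)=\sum_i\theta_i(1-\theta_i)$.
\item[(b)] For positive definite $S'$ and $H'$, $|M_{\cF}(S,H)-M_{\cF}(S',H')|\le\rank(S-S')+\rank(H-H')$.
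\item[(c)] For every reflection $R$, $|M(RSR)-M(S)|\le(\kappa-1)/(\kappa+1)$ and $|V(RSR)-V(S)|\le2$.
\item[(d)] $|M_{\cF}(S,H)-M_{\{0\}}(S,H)|\le\dim(\cF)\,(\kappa-1)/(\kappa+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: real roots.} This step is the swapping argument of \citet{MSS}, with reflections in place of transpositions as in \citet{HPS}. We use two standard facts \citep[Lemma~2.2]{MSS}, in which $x_1\ge x_2\ge\cdots$ denote ordered roots. If $P$ and $P_1$ are monic of degrees $p$ and $p-1$, and $P-\alpha P_1$ is real-rooted for all real $\alpha$, then $x_{i+1}(P-\alpha P_1)\le x_i(P)\le x_i(P-\alpha P_1)$ for $\alpha>0$. Two monic real-rooted polynomials of degree $p$ with a common interlacing have a real-rooted average.

Let $\chi(x;A)$ be the average of $\det(xI-H-W\tp AW)$ over some distribution of orthogonal matrices $W$. Call $\chi$ good if it is real-rooted in $x$ for every symmetric $A$, and denote its roots by $x_i(A)$. For a unit vector $v$ we have $\chi(x;A+\alpha vv\tp)=\chi(x;A)-\alpha P_1(x)$, with $P_1$ monic of degree $p-1$. A good $\chi$ therefore satisfies, for all $v$,
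\begin{equation}\label{eq:interlace}
x_{i+1}(A+vv\tp)\le x_i(A)\le x_i(A+vv\tp).
\end{equation}
For a reflection $R$, the matrix $RAR-A$ has rank at most two and trace zero. So $A+vv\tp=RAR+ww\tp$ for some $v$ and $w$, and \eqref{eq:interlace} gives a common interlacing of $\chi(\cdot;A)$ and $\chi(\cdot;RAR)$. It follows that the operator $\Pi_R\chi(x;A)=\{\chi(x;A)+\chi(x;RAR)\}/2$ preserves goodness.

Give the finite-dimensional space of polynomials in $(x,A)$ of degree at most $p$ a $\cG$-invariant inner product. For $R\in\cG$, the operator $\Pi_R$ is an orthogonal projection. Reflections generate $\cG$, so finitely many of them, $R_1,\dots,R_l$, have the $\cG$-invariant polynomials as their common fixed space. The powers of $\Pi_{R_1}\cdots\Pi_{R_l}$ converge to the projection onto that space, which is the Haar average. Start from the good polynomial $\det(xI-H-A)$. Limits of monic real-rooted polynomials of degree $p$ are real-rooted, so the average over $W\in\cG$ is good. From now on $x_i(A)$ refers to this average.

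\emph{Step 2: parts (a) and (b).} By \eqref{eq:interlace}, $x_i$ is monotone in the semidefinite order, and clearly $x_i(A+cI)=x_i(A)+c$. Thus the difference quotients of $t\mapsto x_i(tS)$ lie between the extreme eigenvalues of $S$. This function is positive at $t=0$, so it has a single zero $-r_i$, with $r_1\ge\dots\ge r_p>0$, and $|x_i(tS)|$ is comparable to $|t+r_i|$. As $Q_S(t)=\prod_ix_i(tS)$, the roots of $Q_S$, counted with multiplicity, are the $-r_i$. This proves (a) with $\theta_i=1/(1+r_i)$.

Let $S_+=S+vv\tp$. For $t<0$, \eqref{eq:interlace} gives $x_{i+1}(tS)\le x_i(tS_+)\le x_i(tS)$. The parameters of $S_+$ therefore satisfy $\theta_i\le\theta_i^+\le\theta_{i+1}$, where $\theta_{p+1}=1$. Summation yields
\begin{equation}\label{eq:rank1}
0\le M(S_+)-M(S)\le1,\qquad|V(S_+)-V(S)|\le1 .
\end{equation}
To pass from $S$ to $S'$, add the positive rank-one components of $S'-S$ and then subtract the negative ones. All intermediate matrices are positive definite. The same applies to $H$, because the substitution $U\mapsto U\tp$ gives $M_{\cF}(S,H)=p-M_{\cF}(H,S)$. This proves (b).

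\emph{Step 3: part (c).} For $v\ne0$ and $x>0$, the matrix $S(x)=S+(x-1)vv\tp/(v\tp S^{-1}v)$ is positive definite, with determinant $x\det S$. We have $Q_{S(x)}=P_0+xP_1$ for polynomials with $P_0(1)>0$ and $P_1(1)>0$. Hence $M(S(x))=M_0+\delta\,cx/(1+cx)$ for constants $M_0$, $\delta$ and $c>0$, and \eqref{eq:rank1} forces $0\le\delta\le1$. Maximizing over $c$, we find that for $x\ge1$
\begin{equation}\label{eq:mobius}
0\le M(S(x))-M(S)\le\frac{cx}{1+cx}-\frac{c}{1+c}\le\frac{\sqrt x-1}{\sqrt x+1}.
\end{equation}
The matrix $RSR-S$ has at most one positive and one negative eigenvalue, and $\det(RSR)=\det S$. Unless $RSR=S$, the eigenvalues of $S^{-1/2}RSRS^{-1/2}$ are therefore $x,1/x,1,\dots,1$, with $1<x\le\kappa^2$. Let $z$ be a unit eigenvector for $x$, and put $S_+=S^{1/2}\{I+(x-1)zz\tp\}S^{1/2}$. Then $S_+$ is a positive rank-one update of both $S$ and $RSR$, and in both cases the determinant is multiplied by $x$. By \eqref{eq:mobius}, $M(S)$ and $M(RSR)$ lie in one interval of length $(\kappa-1)/(\kappa+1)$. The bound on $V$ follows from \eqref{eq:rank1}.

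\emph{Step 4: part (d).} Every orthogonal $O$ is a product of at most $\dim\cF$ reflections times an element of $\cG$ on the right. To see this, reflect the images of an orthonormal basis of $\cF$ back into place one at a time. By (c) and the invariance of $dU$,
\[
|M_{\cF}(O\tp SO,H)-M_{\cF}(S,H)|\le\dim(\cF)\,\frac{\kappa-1}{\kappa+1}.
\]
The polynomial that belongs to the subspace $\{0\}$ is $\int Q_{O\tp SO}\,dO$. So $M_{\{0\}}(S,H)$ is an average of the numbers $M_{\cF}(O\tp SO,H)$, with weights proportional to $Q_{O\tp SO}(1)$.
\end{proof}

\subsection*{Concentration under the determinant weight}

We begin with the full orthogonal group. Integration by parts on the group and the approximate subordination functions $\omega,\omega'$ below come from \citet{PV} and \citet{Kar}. Bounding exponential moments through an identity of this kind is in the spirit of \citet{Cha}. What we need in addition is a normalization that removes all dependence on $p$, $S$ and $H$.

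\begin{lemma}\label{lem:conc}
If $\cF=\{0\}$, then $\E_\nu\exp(|T-M(S)|/160)\le920$.
\end{lemma}

\begin{proof}
We may take $H=\diag(h_1,\dots,h_p)$. Within this proof $S$ stands for the random matrix $U\tp SU$, with eigenvalues $s_j$. Define
\[
G=(H+S)^{-1},\qquad m=\tr G,\qquad\rho=\frac{\tr G^2}{m^2}\le1,\qquad\omega=\frac Tm,\qquad\omega'=\frac{p-T}m,
\]
and
\[
\zeta=T-\sum_j\frac{\omega}{\omega+h_j},\qquad\zeta'=p-T-\sum_j\frac{\omega'}{\omega'+s_j}.
\]
We show that $\zeta$ and $\zeta'$ are of constant order, and then that this pins down $T$.

\emph{Step 1: integration by parts.} For an antisymmetric matrix $X$, let $\partial_X$ denote the derivative along $S\mapsto e^{tX}Se^{-tX}$ at $t=0$. Write $\partial_{ab}$ when $X=X_{ab}:=E_{ab}-E_{ba}$. For a smooth scalar function $F$ and a smooth matrix function $\Phi$ of $S$, the invariance of Haar measure gives
\begin{equation}\label{eq:ibp}
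\E_\nu(F\dv\Phi)=-\E_\nu(\partial_XF),\qquad
\dv\Phi:=\sum_{a,b}\partial_{ab}\Phi_{ab}+\partial_X\log\det(H+S),
\end{equation}
where $X=\Phi-\Phi\tp$ and $\partial_X=\sum_{a,b}\Phi_{ab}\partial_{ab}$.

Let $B$ be diagonal with entries in $[0,1]$, let $k\in\{1,2\}$, and take $X=(BG^k-G^kB)/m^k$. The matrix $Y=G^{1/2}(XH-HX)G^{1/2}$ is the sum of
\[
m^{-k}\big\{(G^{1/2}BG^{1/2})\,G^{k-1}\,(G^{1/2}HG^{1/2})-G^k\,(G^{1/2}BHG^{1/2})\big\}
\]
and its transpose. We have $0\preceq G^{1/2}BG^{1/2}\preceq G\preceq mI$ and $0\preceq G^{1/2}BHG^{1/2}\preceq G^{1/2}HG^{1/2}\preceq I$. Hence $\|Y\|_*\le4$ and $\|Y\|_{\rm F}\le4\sqrt\rho$. The quantities $\det(H+S)$, $T$ and $m$ are unchanged when $S$ and $H$ are conjugated together, so we may compute their derivatives by rotating $H$ backwards. This gives $\partial_X\log\det(H+S)=-\tr Y$, $\partial_XT=\tr(G^{1/2}SG^{1/2}Y)$ and $\partial_Xm=\tr(GY)$. Therefore
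\begin{equation}\label{eq:grad}
\begin{gathered}
|\partial_X\log\det(H+S)|\le4,\qquad|\partial_XT|\le4\min(1,T),\qquad|\partial_X\log m|\le4\rho,\\
|\partial_X\log\omega|\le4\min(1,1/T)+4\rho\le8 .
\end{gathered}
\end{equation}

\emph{Step 2: two divergences.} Let $C=\diag(c_j)$ with $c_j=h_j/(h_j+\omega)$, and put $\Phi_k=CG^k/m^k$. The numbers $K_j=(GS)_{jj}=1-h_jG_{jj}$ lie in $[0,1]$ and sum to $T$. Put $W=\tr(CGS)=\sum_jc_jK_j\ge0$. We claim that
\begin{equation}\label{eq:div}
|\dv\Phi_1-\zeta|\le11,\qquad|\dv\Phi_2-\rho W|\le21 .
\end{equation}
By \eqref{eq:grad}, the determinant contributes at most 4 to $|\dv\Phi_k|$, and differentiating $m^{-k}$ contributes at most $4k$. We have $\partial_{ab}C=-C(I-C)\,\partial_{ab}\log\omega$, so \eqref{eq:grad} with $B=4C(I-C)$ shows that differentiating $C$ contributes at most 2. For the remaining term we use $\partial_{ab}G=-G(X_{ab}S-SX_{ab})G$ and the identity $\sum_{a,b}(A_1X_{ab}A_2)_{ab}=\tr A_1\tr A_2-\tr(A_1A_2\tp)$. They show that $\sum_{a,b}(C\,\partial_{ab}G^k)_{ab}$ equals
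\begin{equation}\label{eq:traces}
\sum_{\substack{i+j=k+1\\ i,j\ge1}}\big\{\tr(CG^iS)\tr G^j-\tr(CG^i)\tr(SG^j)+\tr(CG^{k+1}S)-\tr(CG^iSG^j)\big\}.
\end{equation}
To bound these terms, note that $GS=I-GH$, that $GSG$ and $GHG$ lie between $0$ and $G$, and that $CH$ and $\omega C$ lie between $0$ and $H$.

For $k=1$, the first two terms of \eqref{eq:traces} equal
\[
m\{\tr C-\tr(GC(H+\omega I))\}=m\{\tr C-\tr(GH)\}=m\zeta .
\]
The last two equal $\tr(CGHG)-\tr(CHG^2)$, a difference of two numbers in $[0,m]$. This proves the first bound in \eqref{eq:div}.

For $k=2$, one of the eight terms is $W\tr G^2=m^2\rho W$. Each of the other seven is at most $m^2$ in absolute value. Indeed, $|\tr(CG^{l+1}S)|=|\tr(CG^l)-\tr(CHG^{l+1})|\le m^l$ for $l=1,2$. Next, $\tr(CG)\tr(SG^2)\le m^2$ and $\tr(CG^2)\,T=m\tr(\omega CG^2)\le m^2$. Finally, $\tr(CGSG^2)$ and $\tr(CG^2SG)$ are bounded in absolute value by $\|GSG\|_*\|G\|_{\rm op}\le m^2$. This proves the second bound.

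\emph{Step 3: an exponential moment of $\zeta$.} Let $\Gamma=\sum_jc_j(1-c_j)$, so that $\partial_X\zeta=\partial_XT-\Gamma\,\partial_X\log\omega$. Since $\zeta=\sum_j(K_j-1+c_j)$, we have the two bounds
\[
\Gamma\le\sum_j(1-c_j)=T-\zeta,\qquad
\Gamma\le\sum_j\{c_jK_j+(1-c_j)(1-K_j)\}=2W-\zeta .
\]
For $X=\Phi_k-\Phi_k\tp$ with $k=1,2$, it follows from \eqref{eq:grad} that
\[
|\partial_X\zeta|\le4+4(T+|\zeta|)\min(1,1/T)+4\rho(2W+|\zeta|)\le8(1+|\zeta|+\rho W).
\]
Put $F=\cosh(\zeta/32)$. All expectations below are finite, since the integrands are continuous on a compact group. Applying \eqref{eq:ibp} to $F$ and $\Phi_2$ gives
\[
\E_\nu(F\rho W)\le21\,\E_\nu F+\tfrac14\E_\nu\{F(1+|\zeta|+\rho W)\},
\]
so $\E_\nu(F\rho W)\le\E_\nu\{F(85+|\zeta|)\}/3$. Applying \eqref{eq:ibp} to $\sinh(\zeta/32)$ and $\Phi_1$ then gives
\[
\E_\nu\{\zeta\sinh(\zeta/32)\}\le11\,\E_\nu F+\tfrac14\E_\nu\{F(1+|\zeta|+\rho W)\}\le\tfrac13\E_\nu\{F(55+|\zeta|)\}.
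\]
Because $\zeta\sinh(\zeta/32)\ge|\zeta|F-12$, we obtain $\E_\nu\{F(2|\zeta|-55)\}\le36$. Hence
\[
\E_\nu F\le36+\E_\nu\{F(56-2|\zeta|)\}\le36+56\cosh(7/8)\le115 .
\]
The weight $\det(H+S)$ is symmetric in the two matrices, so the same argument applies to $\zeta'$. Thus
\begin{equation}\label{eq:zeta}
\E_\nu e^{|\zeta|/32}\le230,\qquad\E_\nu e^{|\zeta'|/32}\le230 .
\end{equation}

\emph{Step 4: a deterministic comparison.} Take two values of $U$, and mark the second by a tilde. Let $\varepsilon>0$ bound $|\zeta|$, $|\zeta'|$, $|\tilde\zeta|$ and $|\tilde\zeta'|$. We claim that $|T-\tilde T|\le5\varepsilon$. Suppose to the contrary that $d=\tilde T-T>5\varepsilon$, and write $T'=p-\tilde T$.

Let $\psi(x)=\sum_jx/(x+h_j)$, and choose $x_0$ with $\psi(x_0)=T+\varepsilon$. Since $\psi(\omega)\le T+\varepsilon<\tilde T-\varepsilon\le\psi(\tilde\omega)$, we have $\omega\le x_0<\tilde\omega$. In particular $mx_0\ge T$. Also,
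\[
mx_0=\sum_j\frac{(1-K_j)x_0}{h_j}\ge\sum_j\frac{(1-K_j)x_0}{x_0+h_j}\ge\psi(x_0)-T=\varepsilon .
\]
Together these give $mx_0\ge\max(T,\varepsilon)\ge(T+\varepsilon)^2/(T+3\varepsilon)$. Concavity of $c(1-c)$ gives $x\psi'(x)\le\psi(x)\{p-\psi(x)\}/p$, so $\psi(x)/[x\{p-\psi(x)\}]$ is nonincreasing. Hence
\[
\frac{\tilde\omega}{x_0}\ge\frac{(T+d-\varepsilon)(T'+d-\varepsilon)}{(T'+\varepsilon)(T+\varepsilon)},
\]
and therefore
\[
\frac m{\tilde m}=\frac{mx_0}{\tilde T}\cdot\frac{\tilde\omega}{x_0}\ge\frac{T+\varepsilon}{T'+\varepsilon}\cdot\frac{(T+d-\varepsilon)(T'+d-\varepsilon)}{(T+3\varepsilon)(T+d)}.
\]
Now exchange $S$ with $H$, and exchange the two values of $U$. This gives the same lower bound for $\tilde m/m$, with $T$ and $T'$ interchanged. The product of the two bounds reads $1\ge\phi(T)\phi(T')$, where
\[
\phi(x)=\frac{(x+d-\varepsilon)^2}{(x+3\varepsilon)(x+d)}\ge\frac{x+d-2\varepsilon}{x+3\varepsilon}>1\qquad(x\ge0).
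\]
This contradiction proves the claim.

Finally, draw the two values independently from $\nu$. By Jensen's inequality, the claim and \eqref{eq:zeta},
\[
\E_\nu e^{|T-M(S)|/160}\le\E\,e^{|T-\tilde T|/160}\le\E\,e^{\max(|\zeta|,|\zeta'|,|\tilde\zeta|,|\tilde\zeta'|)/32}\le920 .\qedhere
\]
\end{proof}

We next allow for the two exceptional directions.

\begin{lemma}\label{lem:two}
There is an absolute constant $C_1$ such that $\E_\nu\exp(|T-M(S)|/160)\le C_1$ whenever $\dim\cF=\min(2,p)$.
\end{lemma}

\begin{proof}
For $p\le2$ the group is trivial, so let $p\ge3$. Write $M=M(S)$ and $V=V(S)$, and let $V_0$ be an absolute constant chosen below.

\emph{The case $V\le V_0$.} Let $\alpha_i\in(0,1)$ be the eigenvalues of $U\tp SU(H+U\tp SU)^{-1}$. For $t>0$, the weighted arithmetic--geometric mean inequality gives
\[
\frac{\det(H+tU\tp SU)}{\det(H+U\tp SU)}=\prod_i(1-\alpha_i+\alpha_it)\ge t^{T(U)}.
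\]
By Lemma~\ref{lem:inter}(a), for $|a|\le1$,
\[
\E_\nu e^{a(T-M)}\le\prod_ie^{-a\theta_i}(1-\theta_i+\theta_ie^a)\le e^{a^2V}.
\]
Taking $a=\pm1/160$ settles this case.

\emph{The case $V>V_0$.} We dominate $\nu$ by a mixture of laws to which Lemma~\ref{lem:conc} applies. Let $k$ be an integer nearest to $M$. In terms of exterior powers, the coefficient of $t^k$ in $Q_S$ is
\[
\det(H)\tr\{(\Lambda^kH^{-1})K\},\qquad K=\int_{\cG}\Lambda^k(U\tp SU)\,dU .
\]
The symmetric operator $K$ commutes with the action of $\cG$ on
\[
\Lambda^k\R^p=\Lambda^k\cF^\perp\ \oplus\ (\cF\otimes\Lambda^{k-1}\cF^\perp)\ \oplus\ (\Lambda^2\cF\otimes\Lambda^{k-2}\cF^\perp).
\]
The nonzero exterior powers of $\cF^\perp$ are absolutely irreducible and pairwise inequivalent representations of its orthogonal group \citep[Section~5.5]{GW}. By Schur's lemma, $K$ is scalar on the first and third summands, and it equals $K_0\otimes I$ on the second, for a symmetric operator $K_0$ on $\cF$. Let $z_1,z_2$ be an orthonormal eigenbasis of $K_0$, and put $R_i=I-2z_iz_i\tp$. Then $R_1$ commutes with $\cG$, and $\Lambda^kR_1$ commutes with $K$. So $Q_S$ and $Q_{R_1SR_1}$ have the same coefficient of $t^k$.

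Divided by their values at one, both polynomials are generating functions of sums of independent Bernoulli variables. By Lemma~\ref{lem:inter}(c), the two means differ by at most one and the two variances by at most two. The local limit theorem \citep{Pit} states that such a sum $N$, with mean $\mu$ and variance $v$, satisfies
\[
\sup_j\big|\sqrt v\,\mathrm{P}(N=j)-(2\pi)^{-1/2}e^{-(j-\mu)^2/(2v)}\big|\le c/\sqrt v
\]
for an absolute constant $c$. Both probabilities at $k$ are thus $\{1+O(V^{-1/2})\}(2\pi V)^{-1/2}$. The unnormalized coefficients agree, so for a large enough absolute $V_0$ we have $Q_{R_1SR_1}(1)\le2Q_S(1)$.

Define
\[
\Omega(U)=\sum_{R\in\{I,R_1,R_2,R_1R_2\}}\det(H+RU\tp SUR)\ \ge\ \det(H+U\tp SU).
\]
Since $-R_1R_2\in\cG$, the four integrals agree in pairs, and
\begin{equation}\label{eq:mass}
\int_{\cG}\Omega(U)\,dU=2Q_S(1)+2Q_{R_1SR_1}(1)\le6\,Q_S(1).
\end{equation}
Consider positive definite matrices
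$A=\left(\begin{smallmatrix}\alpha&a\tp\\a&A_0\end{smallmatrix}\right)$ and
$B=\left(\begin{smallmatrix}\beta&b\tp\\b&B_0\end{smallmatrix}\right)$
with scalar corners, and let $R$ reflect the first coordinate. In the Schur complement expansion the terms bilinear in $a$ and $b$ cancel, which leaves
\begin{multline*}
\det(A+B)+\det(A+RBR)\\
=2\alpha\det(A_0-aa\tp/\alpha+B_0)+2\beta\det(A_0+B_0-bb\tp/\beta).
\end{multline*}
Apply this identity in the direction $z_1$ and then in the direction $z_2$. With $U_\perp$ the restriction of $U$ to $\cF^\perp$, we get
\[
\Omega(U)=\sum_{i=1}^4\gamma_i\det(H_i+U_\perp\tp S_iU_\perp).
\]
The constants $\gamma_i>0$ and the positive definite operators $H_i,S_i$ on $\cF^\perp$ do not depend on $U$. The operators differ from the compressions of $H$ and $S$ to $\cF^\perp$ by terms of total rank at most two. It follows that
\[
\rank(H-I_{\cF}\oplus H_i)+\rank(S-I_{\cF}\oplus S_i)\le10 .
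\]
Let $T_i$ and $M_i$ be the trace and its mean for the pair $(S_i,H_i)$ under the full orthogonal group of $\cF^\perp$. Lemma~\ref{lem:inter}(b) gives $|M-1-M_i|\le10$. The same statement for the subspace $\R^p$, whose group is trivial, gives $|T(U)-1-T_i(U_\perp)|\le10$ for every $U$. Hence $|T-M|\le|T_i-M_i|+20$. Applying Lemma~\ref{lem:conc} to each of the four terms and using \eqref{eq:mass}, we conclude that
\[
\E_\nu e^{|T-M|/160}\le\frac1{Q_S(1)}\int_{\cG}e^{|T-M|/160}\,\Omega(U)\,dU\le6\cdot920\,e^{1/8}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $S\succeq0$ and $0\preceq D\preceq I$ have eigenvalues $s_j$ and $d_j$. We first recall the computation behind the finite free convolution. Take $D$ diagonal. Multilinearity in the columns gives
\[
\Delta(tS,D)=\sum_{\mathcal{I}\subseteq\{1,\dots,p\}}t^{|\mathcal{I}|}\det(S_{\mathcal{I}\mathcal{I}})\prod_{j\in\mathcal{I}}d_j\prod_{j\notin\mathcal{I}}(1-d_j).
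\]
The principal minors of order $k$ of $O\tp SO$ sum to $e_k$, and they all have the same Haar mean. Therefore
\begin{equation}\label{eq:free}
\int\Delta(tO\tp SO,D)\,dO=\sum_kw_kt^k .
\end{equation}
At $t=1$ the integrand is continuous and nonnegative, so $\sum_kw_k>0$ as soon as it is positive for one $O$. By Proposition~\ref{prop:law}(a), $\dfh$ is almost surely well defined. If $S\succ0$ and $0\prec D\prec I$, then \eqref{eq:H} and \eqref{eq:free} identify the ratio \eqref{eq:dfhat} with $M_{\{0\}}(S,D^{-1}-I)$.

Let $\dim\cF=\min(2,p)$, and abbreviate $\Delta_U=\Delta(U\tp SU,D)$ and $T_U=T(U\tp SU,D)$. For $S\succ0$ and $0\prec D\prec I$, Lemmas~\ref{lem:inter}(d) and~\ref{lem:two} give
\begin{align}
\Big|\int_{\cG}(T_U-\dfh)\,\Delta_U\,dU\Big|&\le2\,\frac{\kappa-1}{\kappa+1}\int_{\cG}\Delta_U\,dU,\label{eq:orbit1}\\
\int_{\cG}e^{|T_U-\dfh|/160}\,\Delta_U\,dU&\le C_0\int_{\cG}\Delta_U\,dU,\label{eq:orbit2}
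\end{align}
with $C_0=e^{1/80}C_1$. Both inequalities extend to all nonzero $S\succeq0$ and all $0\preceq D\preceq I$, with the integrands set to zero where $\Delta_U=0$. There is nothing to prove if $\Delta_U$ vanishes identically. Otherwise $\sum_kw_k>0$, and we apply the inequalities to $S+\delta I$ and $(1-2\delta)D+\delta I$. This does not increase $\kappa$. As $\delta\to0$, the ratio \eqref{eq:dfhat} converges, the determinants converge uniformly, and the traces stay in $[0,p]$ and converge wherever $\Delta_U>0$. Bounded convergence gives the extension.

Now fix $u$ such that $D(u)$ exists, and choose $\cF$ to contain $g(u)$ and $h(u)$. Integrate \eqref{eq:orbit1} and \eqref{eq:orbit2}, with $S=O\tp S_0O$ and $D=D(u)$, against $\mu_u(dO)$. The value of $\dfh$ depends on $u$ but not on $O$, and $\mu_u$ is invariant under $\cG$. Thus
\[
\Big|\int(T-\dfh)\,\Delta\,d\mu_u\Big|\le2\,\frac{\kappa-1}{\kappa+1}\int\Delta\,d\mu_u,\qquad
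\int e^{|T-\dfh|/160}\,\Delta\,d\mu_u\le C_0\int\Delta\,d\mu_u .
\]
By \eqref{eq:law}, the conditional law of $O$ given $\hat u=u$ is proportional to $\Delta\,d\mu_u$. These are therefore the conditional statements in (a) and (b). The bias bound follows on taking expectations, since $\E T=\E\,\df(\Xi)$. \qed

\subsection*{Proofs of the corollaries}

For the nuclear norm, $b(a)$ is soft thresholding, and Lemma~\ref{lem:eig} gives the list in Corollary~\ref{cor:nuc}. In this list, $r$ indicators and $\binom r2$ difference ratios equal one, and exactly $r(p_1+p_2-r)$ entries are nonzero. So $\pi_k=0$ unless $r(r+1)/2\le k\le r(p_1+p_2-r)$. Also $e_k=0$ for $k>\rank\Xi$. The bounds on $\dfh$ follow.

Theorem~\ref{thm:main}(b) and Jensen's inequality give $\E\exp\{|\E(\dfh\mid\Xi)-\df(\Xi)|/160\}\le C_0$, and Markov's inequality yields Corollary~\ref{cor:tune}(a). By Markov's inequality and a union bound, $|\dfh(\lambda)-T(\lambda)|\le160\log(C_0L/\alpha)$ at all $L$ values, with probability at least $1-\alpha$. Using this at $\hat\lambda$ and at the minimizer of the exact criterion proves Corollary~\ref{cor:tune}(b). \qed

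\begin{thebibliography}{99}

\bibitem[Asgari et~al.(2025)]{AMS}
Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.

\bibitem[Aza\"is and Wschebor(2009)]{AW}
Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

\bibitem[Cand\`es et~al.(2013)]{CST}
Cand\`es, E.~J., Sing-Long, C.~A. and Trzasko, J.~D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.}, 61:4643--4657.

\bibitem[Chatterjee(2007)]{Cha}
Chatterjee, S. (2007). Concentration of Haar measures, with an application to random matrices. \emph{J. Funct. Anal.}, 245:379--389.

\bibitem[Deledalle et~al.(2012)]{DVPFD}
Deledalle, C.-A., Vaiter, S., Peyr\'e, G., Fadili, J. and Dossal, C. (2012). Risk estimation for matrix recovery with spectral regularization. arXiv:1205.1482.

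\bibitem[Efron(2004)]{Efron}
Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.}, 99:619--632.

\bibitem[Evans and Gariepy(1992)]{EG}
Evans, L.~C. and Gariepy, R.~F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Gerbelot et~al.(2020)]{GAK}
Gerbelot, C., Abbara, A. and Krzakala, F. (2020). Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372.

\bibitem[Goodman and Wallach(2009)]{GW}
Goodman, R. and Wallach, N.~R. (2009). \emph{Symmetry, Representations, and Invariants}. Springer.

\bibitem[Hall et~al.(2018)]{HPS}
Hall, C., Puder, D. and Sawin, W.~F. (2018). Ramanujan coverings of graphs. \emph{Adv. Math.}, 323:367--410.

\bibitem[Hansen(2018)]{Han}
Hansen, N.~R. (2018). On Stein's unbiased risk estimate for reduced rank estimators. \emph{Statist. Probab. Lett.}, 135:76--82.

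\bibitem[Kargin(2015)]{Kar}
Kargin, V. (2015). Subordination for the sum of two random matrices. \emph{Ann. Probab.}, 43:2119--2150.

\bibitem[Li and Sur(2023)]{LS}
Li, Y. and Sur, P. (2023). Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

\bibitem[Luo et~al.(2024)]{LLS}
Luo, K., Li, Y. and Sur, P. (2024). ROTI-GCV: generalized cross-validation for right-rotationally invariant data. arXiv:2406.11666.

\bibitem[Marcus et~al.(2015)]{MSS}
Marcus, A.~W., Spielman, D.~A. and Srivastava, N. (2015). Interlacing families IV: bipartite Ramanujan graphs of all sizes. arXiv:1505.08010.

\bibitem[Marcus et~al.(2022)]{MSSfree}
Marcus, A.~W., Spielman, D.~A. and Srivastava, N. (2022). Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields}, 182:807--848.

\bibitem[Mazumder and Weng(2020)]{MW}
Mazumder, R. and Weng, H. (2020). Computing the degrees of freedom of rank-regularized estimators and cousins. \emph{Electron. J. Stat.}, 14:1348--1385.

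\bibitem[Mukherjee et~al.(2015)]{MCWZ}
Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. \emph{Biometrika}, 102:457--477.

\bibitem[Nobel et~al.(2022)]{NCB}
Nobel, P., Cand\`es, E. and Boyd, S. (2022). Tractable evaluation of Stein's unbiased risk estimate with convex regularizers. arXiv:2211.05947.

\bibitem[Pastur and Vasilchuk(2000)]{PV}
Pastur, L. and Vasilchuk, V. (2000). On the law of addition of random matrices. \emph{Comm. Math. Phys.}, 214:249--286.

\bibitem[Pitman(1997)]{Pit}
Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A}, 77:279--303.

\bibitem[Stein(1981)]{Stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151.

\bibitem[Tian Harris et~al.(2016)]{THPMBT}
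Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N. and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

\bibitem[Vaiter et~al.(2017)]{VDFPD}
Vaiter, S., Deledalle, C., Fadili, J., Peyr\'e, G. and Dossal, C. (2017). The degrees of freedom of partly smooth regularizers. \emph{Ann. Inst. Statist. Math.}, 69:791--832.

\bibitem[Zhou and Li(2012)]{ZL}
Zhou, H. and Li, L. (2012). Regularized matrix regression. arXiv:1204.3331. Published in \emph{J. R. Stat. Soc. Ser. B}, 76:463--483, 2014.

\bibitem[Zhou(2014)]{QZ}
Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.}, 109:1495--1516.

\bibitem[Zou et~al.(2007)]{ZHT}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.}, 35:2173--2192.

\end{thebibliography}

\end{document}
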